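# A Smoothed Analysis of Nonlinear Sparse Contextual Bandits: Polynomial Time under Drifting Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $m$ arms, adversarial contexts, and a reward that is a sparse but nonlinear function of $d$ binary features. Unbiased perturbations leave this problem as hard as detecting sparse parities with noise. We show that a different design removes the obstacle. Each feature is flipped with a slightly asymmetric probability of order $\sigma$, and these probabilities are redrawn a polylogarithmic number of times. The learner observes neither the flips nor their probabilities.

For every fixed $\sigma$ and every sum of decision trees with $s$ leaves in total, of any depth, a polynomial-time algorithm reaches average regret $\varepsilon$ after $\mathrm{poly}(m,s,1/\varepsilon)\log^2 d$ rounds. For an arbitrary reward depending on $k$ features and fixed $m$, a greedy polynomial-time algorithm has regret $\sigma^{-O(k)}\tilde O(\sqrt{T\log d})$. Both results come from a procedure that finds all large low-degree Fourier coefficients of the reward from passive, adversarially generated data.

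## 1 Introduction

Contextual bandits model repeated decisions, such as recommendations, in which only the outcome of the chosen action is observed (Li et al., 2010). The number $d$ of available features often exceeds the horizon $T$, while few of the features affect the reward.

Smoothed analysis (Spielman and Teng, 2004) treats such problems without a distributional assumption: an adversary chooses the contexts, which are then slightly perturbed. Kannan et al. (2018) used it to analyze the greedy algorithm for linear rewards. Sivakumar et al. (2020) and Liu et al. (2020) studied sparse linear rewards. Liu et al. state an $O(\sqrt{kT\log d})$ bound for the online Lasso. They also regard the perturbation as something to be designed, and recommend independent isotropic noise.

These works assume linearity. Rewards often depend on interactions between features and are modeled by ensembles of decision trees. A Lasso on all interactions of order $D$ has about $d^D$ variables. Reductions to regression (Foster and Rakhlin, 2020) move this cost into an oracle, and the cost appears to be real. The best known algorithms for noisy $k$-parities take time $d^{\Omega(k)}$ (Valiant, 2015), and Vardi (2026) derives hardness of learning juntas and decision trees from subexponential LWE.

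We prove that the design of the perturbation can remove this cost. Our perturbation is small and does not look at the contexts, but it has a random bias that changes occasionally. It gives two polynomial-time guarantees, both meaningful when $d\gg T$.

- For sums of decision trees with $s$ leaves, the expected regret is at most $\varepsilon T+(ms/(\sigma\varepsilon))^{O(1/\sigma^2)}\log^2 d$ (Theorem 2).
- For any bounded function of $k$ features, a greedy algorithm has regret $\sigma^{-O(km)}\tilde O(\sqrt{T\log d})$ (Theorem 3).

The closest earlier results concern supervised learning. Mossel et al. (2004) observed that biased product distributions make juntas easier, and Arpe and Mossel (2010) used several such distributions. Kalai and Teng (2008) and Kalai et al. (2009) learn decision trees under a randomly biased *product* distribution; see also Cornacchia et al. (2025). Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with a smoothed external field.

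Our results differ in three ways. (1) The features may have arbitrary dependence, and the contexts need not come from a fixed distribution. (2) The number of samples is polylogarithmic in $d$, even for real-valued ensembles of unbounded depth. (3) We bound regret under bandit feedback. In exchange, we use several independent draws of the bias. Kalai and Teng asked about arbitrary distributions under a single draw of random flip rates, and we do not settle that version.

## 2 Model and Methodology

In round $t$ the learner sees contexts $x_1^t,\dots,x_m^t\in\{\pm1\}^d$, pulls an arm $a_t$, and receives $f(x_{a_t}^t)+\eta^t$. Conditionally on everything generated before it, the noise satisfies $\mathbb E e^{\lambda\eta^t}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_i f(x_i^t)-f(x_{a_t}^t)\Big).$$

Write $x_A=\prod_{j\in A}x(j)$ and $f(x)=\sum_{A\subseteq[d]}\theta_Ax_A$. Functions on the cube are identified with multilinear polynomials, and $\partial_j$ denotes the partial derivative. Throughout, $0<\sigma\le1/8$ and $d\ge16$. Constants in $O(\cdot)$ are absolute, and running time counts arithmetic operations.

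An **$s$-rule ensemble** is a sum of $s$ indicators of conjunctions, of any length, with weights in $[-1,1]$. Each indicator has coefficients of total absolute value 1, so $\|\theta\|_1\le s$. The class contains every sum of decision trees with $s$ leaves in total and leaf values in $[-1,1]$. Every $[-1,1]$-valued function of $k$ features is a $2^k$-rule ensemble.

**Definition 1 (Drifting Perturbed Adversary).** The rounds are divided into consecutive *sessions*, whose lengths are fixed in advance as part of the design. Each session proceeds as follows.

- The adversary, knowing $f$ and the entire past, fixes $\mu_i^t\in[-1,1]^d$ for all arms and rounds of the session.
- A rate $\rho\sim U[1-3\sigma,1-2\sigma]$ and biases $u_i(j)\sim U[-\sigma,\sigma]$ are drawn independently.
- In each round, the features $x_i^t(j)\in\{\pm1\}$ are drawn independently with means $\rho\,(\mu_i^t(j)+u_i(j))$.

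The learner does not observe $\mu$, $\rho$ or $u$. All the means lie in $[-1+\sigma,1-\sigma]$. We call a product distribution with such means *$\sigma$-bounded*. If the adversary supplies binary contexts, the perturbation simply flips each bit with probability between $\sigma/2$ and $2\sigma$.

The main task is to find the monomials that matter. In this section we work with a *stream* that supplies one context $x^t$ per round, generated as in Definition 1, and a response $y^t=f(x^t)+\eta^t$. Always pulling arm 1 produces such a stream.

Suppose $\|\theta\|_1\le s$ for a known real $s>0$. Fix an integer $D\ge1$ and $\gamma,\delta\in(0,1)$. A set $A$ is **heavy** if $|A|\le D$ and $|\theta_A|\ge\gamma s$. Put
$$\tau=\sigma^{9D}\gamma^{24/\sigma},\qquad\text{or}\qquad \tau=\sigma^{21D}\gamma\ \text{ if it is known that }\deg f\le D. \tag{1}$$
The remaining parameters are
$$K=\Big\lceil\frac{16}{\sigma^{D}\tau^{2}}\Big\rceil,\quad q=\Big\lceil\log_2\frac{D\lceil\log_2d\rceil}{\gamma\delta}\Big\rceil,\quad M=2qK,\quad n=\Big\lceil\frac{2^{10}M^2(1+1/s)^2}{\sigma^{3D}\tau^{2}}\Big\rceil. \tag{2}$$

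> **Algorithm 1: Monomial Search**
>
> **Screen**$(\mathcal G)$, for a family $\mathcal G$ of sets and a session of $2n$ rounds:
>
> 1. Pair consecutive rounds. In pair $t$, call the first context $\tilde x^t$ and the second observation $(x^t,y^t)$.
> 2. For each $t$ and $j$, use an independent fair coin to set $z^t(j)$ to $x^t(j)$ or to $-\tilde x^t(j)$.
> 3. Regress $y^t$ on $(z_A^t)_{A\in\mathcal G}$ by least squares. Return the $K$ sets with the largest absolute coefficients, or all sets if there are fewer.
>
> **Search:** Set $\mathcal F_0=\{\emptyset\}$. For $\ell=1,\dots,D$:
>
> 1. Set $\mathcal F_\ell=\{A\cup\{j\}:A\in\mathcal F_{\ell-1},\ j\notin A\}$.
> 2. Repeat $\lceil\log_2d\rceil$ times: split $\mathcal F_\ell$ into $\lceil|\mathcal F_\ell|/M\rceil$ groups of size at most $M$, screen every group on each of the next $q$ sessions, and keep the sets returned at least once.
>
> Output $\mathcal F=\bigcup_{\ell=0}^D\mathcal F_\ell$.

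Growing monomials one variable at a time follows Kalai and Teng (2008). Their analysis uses orthogonality under a product distribution. Here that orthogonality is absent, and the adversary can make a great many irrelevant monomials correlate with the reward. We first analyze one small group and then the whole search.

### 2.1 Low Dimensional Case

The perturbation provides the following form of diversity for polynomials.

**Lemma 1.** Let $x$ be $\sigma$-bounded and let $p=\sum_Ap_Ax_A$.

- (a) If all monomials of $p$ have degree $\ell$, then $\mathbb Ep^2\ge\sigma^\ell\sum_Ap_A^2$.
- (b) If the monomials of $p$ belong to a downward closed family of at most $Q$ sets of size at most $D$, then $\mathbb Ep^2\ge(\sigma^{2D}/Q)\sum_Ap_A^2$.
- (c) For every $j$, $\mathbb E(\partial_jp)^2\le\sigma^{-1}\mathbb Ep^2$.
- (d) If $p$ depends on at most $D$ features, then $\mathbb Ep^2\ge(\sigma/2)^D\|p\|_\infty^2$.

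Part (a) implies that few regression coefficients in Screen can be large. The difficulty is to show that the correct coefficient is among them. The regression is badly misspecified, so omitted terms could cancel it.

The pairing step, a relative of von Neumann's (1951) method for removing the bias of a coin, prevents this cancellation. The law of $z^t$ does not depend on $u$, so neither does its Gram matrix. In contrast, $\mathbb E[z^t(j)x^t(j)]$ is quadratic in $u(j)$. The term $\prod_{j\in A}u(j)^2$ therefore occurs in the correlation of the response with $z_A$, and with no other monomial of the same degree. No linear combination independent of $u$ can remove it.

**Lemma 2.** Let $\mathcal G$ consist of at most $M$ sets of a common size $\ell\le D$, fixed before a session begins. Suppose $A\in\mathcal G$ is contained in a heavy set. Conditionally on the past and on the adversary's choices, Screen$(\mathcal G)$ returns $A$ with probability at least $1/2$.

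The lemma applies even if $\theta_A=0$, which lets the search approach a pure interaction one variable at a time. All proofs are in the appendix.

### 2.2 High Dimensional Case

The search never runs a regression with more than $M$ variables. This is why it works when $d$ far exceeds the number of observations.

**Theorem 1.** Algorithm 1 uses $N=qD\lceil\log_2d\rceil$ sessions and $T_e=2nN$ rounds. It runs in time polynomial in $d$ and $T_e$, and outputs at most $DM+1$ sets of size at most $D$. With probability at least $1-\delta$, the output contains every heavy set.

For fixed $\sigma$ and $s\ge1$, the exploration length is $T_e=\mathrm{poly}(2^D,1/\gamma,\log(2/\delta))\cdot\tilde O(\log d)$. Thus Theorem 1 does for low-degree coefficients what Kushilevitz and Mansour (1993) do with membership queries.

Each part of the design has its own role. The bias $u$ prevents cancellation between monomials. The random rate $\rho$ prevents the adversary from averaging away a derivative of $f$. Redrawing makes both independent of the candidates under test.

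The next proposition shows that a hidden bias is needed, unless sparse parities are easy. In the *noisy $k$-parity problem*, $x$ is uniform. One must distinguish independent uniform labels from labels that equal $x_S$ with probability $3/4$, for an unknown set $S$ of size $k\ge1$.

**Proposition 1.** Modify Definition 1 by setting $u=0$, or by revealing $u$ to the adversary before it moves. Suppose an algorithm has the regret and running time of Theorem 2 below in the modified model, for $m=2$ and some fixed $\sigma$. Then the noisy $k$-parity problem can be solved with constant advantage in time $2^{O(k)}\mathrm{poly}(d)$.

## 3 Regret Analysis

We need two consequences of the search. First, its output approximates a rule ensemble under every distribution the adversary can later produce.

**Lemma 3.** Let $f$ be an $s$-rule ensemble. Let $\mathcal F$ be a family of sets of size at most $D$ containing all heavy sets, and put $f_{\mathcal F}=\sum_{A\in\mathcal F}\theta_Ax_A$. Under every $\sigma$-bounded distribution,
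$$\big(\mathbb E(f-f_{\mathcal F})^2\big)^{1/2}\le s(D+3)e^{-\sigma D/4}+16^Ds^2\gamma .$$

Second, a function of few features can be recovered uniformly, with a sample size inversely proportional to the square of its magnitude.

**Lemma 4.** Suppose the mean response $g$ of a stream depends on at most $D$ features, and $\|g\|_\infty\le\omega$ for a known $\omega\le1$. There is a procedure, with a fixed schedule of between $\omega^{-2}$ and
$$\sigma^{-O(D)}\,\omega^{-2}\log d\,\log^5\!\big(\log(d)/\delta\big)$$
rounds, that has the following guarantee with probability at least $1-\delta$. Its output $\bar g$ depends only on features relevant to $g$, and $\|\bar g-g\|_\infty\le\omega/2$. Its running time is polynomial in $d$ and the number of rounds.

For rule ensembles, we run Algorithm 1 and then use online regression on the monomials it finds.

**Theorem 2.** Let $\varepsilon\in(0,1]$ and $\Lambda=ms/(\sigma\varepsilon)$. There are a schedule with $O(\sigma^{-2}\log^2\Lambda\,\log^2d)$ sessions and an algorithm running in time $\mathrm{poly}(d,m,T)$ such that, for every $s$-rule ensemble and every drifting perturbed adversary,
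$$\mathbb E\,\mathcal R(T)\le\varepsilon T+\Lambda^{O(1/\sigma^2)}\log^2d .$$

Taking $\varepsilon=T^{-c\sigma^2}$ for a small absolute constant $c$ gives regret $T^{1-c\sigma^2}+(ms/\sigma)^{O(1/\sigma^2)}\sqrt T\log^2d$.

With polylogarithmically many arms, the perturbation need not change over time at all.

**Corollary 1.** Suppose each arm has its own independent pair $(\rho_i,u_i)$, drawn once as in Definition 1. Suppose all $\mu_i^t$ are fixed beforehand, and the law of a reward depends only on the pulled context. If $m$ is at least the number of sessions in Theorem 2, the same regret and running time are attainable.

For rewards depending on $k$ features, no forced exploration is needed and the regret grows as $\sqrt{T\log d}$.

**Theorem 3.** There are a schedule and a greedy algorithm running in time $\mathrm{poly}(d,m,T)$ with the following guarantee. For every $f:\{\pm1\}^d\to[-1,1]$ depending on at most $k$ features and every drifting perturbed adversary, with probability at least $1-\delta$,
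$$\mathcal R(T)\le\sigma^{-O(km)}\sqrt{T\log d}\;\log^{5/2}\!\big(\log(dT)/\delta\big).$$
The number of sessions is polynomial in $k$, $m$ and $\log(dT/(\sigma\delta))$.

## 4 Conclusion

A small perturbation with a hidden, occasionally redrawn bias makes tree ensembles learnable in polynomial time from adversarial contexts and bandit feedback. An unbiased perturbation of the same size cannot do so unless noisy sparse parities are easy. The design of the perturbation therefore affects computational tractability as well as the exploration length. It remains open whether a single draw suffices with few arms, whether $m$ can be removed from the exponent in Theorem 3, and what the analogous result is for continuous features.

## Appendix

We begin with two anti-concentration estimates. The first adapts the negative-moment argument of Kalai and Teng (2008). The second uses analytic continuation in a noise rate, an idea familiar from population recovery (Moitra and Saks, 2013).

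**Fact 1.** If $v$ is uniform on a real interval of length $2b$, then $\mathbb E|v-a|^{-1/2}\le2b^{-1/2}$ for every $a\in\mathbb C$. Consequently, let $v\sim U[-\sigma,\sigma]$, let $p$ have degree at most $e\in\{1,2\}$, and let $c$ be its coefficient of $v^e$. Then
$$\mathbb E|p(v)|^{-1/4}\le2\sigma^{-1/2}|c|^{-1/4}.$$

*Proof.* The first expectation is largest when $a$ is the midpoint, where it equals $2b^{-1/2}$. The second claim is vacuous if $c=0$. Otherwise, factor $p$ and apply Cauchy–Schwarz, using $2\sigma^{-1/2}\ge1$ when $e=1$. ∎

**Lemma 5.** Let $w$ be uniform on a subinterval of $[0,1-\sigma]$ of length at least $\sigma$. Let $h$ be a polynomial with $h(0)\ne0$.

- (a) If $|h|\le1$ on the closed unit disc, then $|h(w)|\ge|h(0)|^{24/\sigma}$ with probability at least $3/4$.
- (b) If $\deg h\le D$, then $|h(w)|\ge\sigma^{12D}|h(0)|$ with probability at least $3/4$.

*Proof.* (a) Divide $h$ by the Blaschke factors of its zeros $a$ in the open disc. The quotient has no zeros there, and it is bounded by 1 by the maximum principle. Hence
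$$\log\frac1{|h(w)|}=H(w)+\sum_ag_a(w),\qquad g_a(w)=\log\frac{|1-\bar aw|}{|w-a|},$$
where $H$ is nonnegative and harmonic. Harnack's inequality gives $H(w)\le\frac{1+w}{1-w}H(0)\le2H(0)/\sigma$.

Fix $a$ and let $b=1-|a|\le\log(1/|a|)=g_a(0)$. Since $|1-\bar aw|\le2b+|w-a|$, we have $g_a(w)\le\log(1+2b/|w-a|)$.

If $b\le\sigma/2$, then $|w-a|\ge\sigma/2$, so $g_a(w)\le4b/\sigma$. If $b>\sigma/2$, then $\log(1+v)\le\sqrt v$ and Fact 1 give $\mathbb Eg_a(w)\le4\sqrt{b/\sigma}\le6b/\sigma$. Therefore
$$\mathbb E\log\frac1{|h(w)|}\le\frac6\sigma\log\frac1{|h(0)|},$$
and Markov's inequality finishes the proof.

(b) Write $h(w)/h(0)=\prod_a(1-w/a)$ over all roots. A factor has modulus at least $1/2$ if $|a|\ge2$, and at least $|w-a|/2$ otherwise. In both cases,
$$\mathbb E\log^+\frac1{|1-w/a|}\le\frac2\sigma\int_0^{\sigma/2}\log\frac2v\,dv=\log\frac{4e}\sigma\le3\log\frac1\sigma .$$
Sum over the roots and apply Markov's inequality. ∎

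### Proof of Lemma 1

Let $\nu_j=\mathbb Ex(j)$ and expand $p=\sum_Ac_A\prod_{j\in A}(x(j)-\nu_j)$. By independence,
$$\mathbb Ep^2=\sum_Ac_A^2\prod_{j\in A}(1-\nu_j^2),\qquad 1-\nu_j^2\ge\sigma .$$

For (a), note that $c_A=p_A$ when $|A|=\ell$.

For (b), $c$ is supported on the same downward closed family. Expanding the products gives $(\sum_Ap_A^2)^{1/2}\le2^D\|c\|_1\le2^D\sqrt Q\|c\|_2$. Now use $\sigma^D4^{-D}\ge\sigma^{2D}$.

For (c), we have $\mathbb E(\partial_jp)^2=\sum_{A\ni j}c_A^2\prod_{i\in A\setminus\{j\}}(1-\nu_i^2)$.

For (d), each assignment to at most $D$ features has probability at least $(\sigma/2)^D$. ∎

### Proof of Lemma 2

Condition on the past and on the adversary's choices. Let $A^*\supseteq A$ be heavy. Within this proof, subscripts index features. Write
$$\nu_j^t=\rho(\mu_j^t+u_j),\qquad\tilde\nu_j^t=\rho(\tilde\mu_j^t+u_j)$$
for the means of $x^t$ and $\tilde x^t$. For $B,B'\in\mathcal G$, define
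$$\Gamma_{BB'}=\frac1n\sum_t\mathbb E[z_B^tz_{B'}^t\mid\rho,u],\qquad b_B=\frac1n\sum_t\mathbb E[z_B^tf(x^t)\mid\rho,u],\qquad\beta=\Gamma^{-1}b .$$

**Step 1: few coefficients are large.** Given $\rho$ and $u$, the coordinates of $z^t$ are independent signs with means $\rho(\mu_j^t-\tilde\mu_j^t)/2$. Thus $\Gamma$ does not depend on $u$, and $\Gamma\succeq\sigma^DI$ by Lemma 1(a). Since $|f|\le s$, Cauchy–Schwarz gives $\beta^\top\Gamma\beta=\beta^\top b\le s(\beta^\top\Gamma\beta)^{1/2}$. Hence
$$\|\beta\|_2\le\sigma^{-D/2}s. \tag{3}$$

**Step 2: a term that cannot cancel.** For every set $C$, independence across features gives
$$\mathbb E[z_B^tx_C^t\mid\rho,u]=\prod_{j\in B\cap C}\frac{1-\nu_j^t\tilde\nu_j^t}2\prod_{j\in B\setminus C}\frac{\rho(\mu_j^t-\tilde\mu_j^t)}2\prod_{j\in C\setminus B}\nu_j^t. \tag{4}$$
A factor in the first product is quadratic in $u_j$, with leading coefficient $-\rho^2/2$. A factor in the second does not involve $u$. A factor in the third is affine in $u_j$. For any set $E$, define
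$$G_E=\sum_{C\supseteq E}\theta_C\,\frac1n\sum_t\prod_{j\in C\setminus E}\nu_j^t .$$

View (4) as a polynomial in $(u_j)_{j\in A}$. The term $\prod_{j\in A}u_j^2$ occurs only if $A\subseteq B\cap C$. Since $|B|=|A|$, this forces $B=A$. Its coefficient in $\beta_A=\sum_B(\Gamma^{-1})_{AB}b_B$ is therefore exactly
$$(\Gamma^{-1})_{AA}\,(-\rho^2/2)^\ell\,G_A .$$
Also $(\Gamma^{-1})_{AA}\ge1/\Gamma_{AA}=1$.

The function $G_E$ does not involve $u_j$ for $j\in E$. For $j\notin E$, it is affine in $u_j$ with slope $\rho\,G_{E\cup\{j\}}$.

Fix $\rho$ and the biases outside $A^*$. Apply Fact 1 successively, first with $e=2$ for each $j\in A$, and then with $e=1$ for each $j\in A^*\setminus A$. Since $\rho\ge\rho^2/2\ge1/8$,
$$\mathbb E|\beta_A|^{-1/4}\le(2\sigma^{-1/2})^D\big(8^{-D}|G_{A^*}|\big)^{-1/4}.$$
By Markov's inequality, with probability at least $7/8$,
$$|\beta_A|\ge8^{-4}(\sigma^2/128)^D|G_{A^*}|\ge\sigma^{9D}|G_{A^*}|. \tag{5}$$

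**Step 3: the averaged derivative is large.** Now fix $u$, and set $w=(1+\sigma)\rho$. This variable is uniform on an interval as in Lemma 5. We have $G_{A^*}=s\,h(w)$, where
$$h(w)=\frac1s\sum_{C\supseteq A^*}\theta_C\,w^{|C\setminus A^*|}\,\frac1n\sum_t\prod_{j\in C\setminus A^*}\frac{\mu_j^t+u_j}{1+\sigma}.$$
Because $\|\theta\|_1\le s$, the polynomial $h$ is bounded by 1 on the unit disc. Moreover, $|h(0)|=|\theta_{A^*}|/s\ge\gamma$ and $\deg h\le\deg f$. Combine (5) with the appropriate part of Lemma 5. For either choice in (1), with probability at least $5/8$,
$$|\beta_A|\ge\tau s. \tag{6}$$

**Step 4: sampling error.** Let $\hat\Gamma$ and $\hat b$ be the empirical Gram matrix and response correlations, and let $\hat\beta$ be the least squares solution. Given $\rho$ and $u$, the pairs of contexts are independent. The noise terms are martingale differences with variance at most 1. Thus
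$$\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le M^2/n,\qquad\mathbb E\|\hat b-b\|_2^2\le M(s+1)^2/n .$$
With probability at least $7/8$, these two norms are at most $4M/\sqrt n$ and $4(s+1)\sqrt{M/n}$, respectively. By (2), we then have $\hat\Gamma\succeq\sigma^DI/2$. The identity
$$\hat\beta-\beta=\hat\Gamma^{-1}\big[\hat b-b-(\hat\Gamma-\Gamma)\beta\big]$$
and (3) give
$$\|\hat\beta-\beta\|_2\le16M\sigma^{-3D/2}(s+1)/\sqrt n\le\tau s/2 .$$

With probability at least $1/2$, this bound and (6) both hold. Then $|\hat\beta_A|\ge\tau s/2$ and $\|\hat\beta\|_2\le2\sigma^{-D/2}s$. At most $16\sigma^{-D}\tau^{-2}\le K$ entries of $\hat\beta$ have magnitude $\tau s/2$ or more. Hence $A$ is returned. ∎

### Proof of Theorem 1

One repetition in Step 2 of Search keeps at most $qK=M/2$ sets from each group. For $i\ge1$, it therefore reduces a family of size at most $2^iM$ to one of size at most $2^{i-1}M$. By induction, each level starts with at most $dM$ sets and ends with at most $M$. Each session requires at most $d$ regressions with at most $M\le n$ variables. This proves the bounds on size and time.

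There are at most $1/\gamma$ heavy sets. Fix one, $A^*$, and let $A_\ell$ consist of its $\ell$ smallest elements. If $A_{\ell-1}$ survives level $\ell-1$, then $A_\ell$ is a candidate at level $\ell$.

The groups in each repetition are fixed before its $q$ sessions begin. Applying Lemma 2 conditionally in each session shows that the repetition discards $A_\ell$ with probability at most $2^{-q}$. A union bound gives total failure probability at most $\gamma^{-1}D\lceil\log_2d\rceil2^{-q}\le\delta$. ∎

### Proof of Proposition 1

In either modified model, the adversary can choose $\mu_i^t=-u_i$. All contexts are then independent and uniform.

Given labeled examples, present two fresh examples as the arms in each round, and return the label of the chosen one. In the parity case this simulates the bandit with $f=x_S/2$, which is a $2^k$-rule ensemble. The noise is conditionally centered and lies in an interval of length 2, so it satisfies our assumption. The expected mean reward of the better arm is $1/4$.

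Take $\varepsilon=1/16$ and $T=2^{O(k)}\log^2d$ large enough that the expected regret is at most $T/8$. The reward in a uniformly random round then equals $+1$ with probability at least $9/16$. With independent labels, this probability is $1/2$. ∎

### Proof of Lemma 3

Let $\|\cdot\|$ be the $L^2$ norm under the given distribution, and let $\nu_j=\mathbb Ex(j)$. Consider a conjunction $c(x)=\prod_{j\in J}(1+a_jx(j))/2$ of length $L$, where $a_j\in\{\pm1\}$. Define
$$c_\phi(x)=\prod_{j\in J}\frac{1+e^{\mathrm i\phi}a_jx(j)}2 .$$
Then
$$\|c_\phi\|^2=\prod_{j\in J}\frac{1+a_j\nu_j\cos\phi}2\le e^{-\sigma L/2}.$$

The homogeneous part of $c$ of degree $r$ is $\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ir\phi}c_\phi\,d\phi$. Hence each homogeneous part, and $c=c_0$ itself, has norm at most $e^{-\sigma L/4}$.

Truncation to degree $D$ leaves $c$ unchanged when $L\le D$. Otherwise it changes $c$ by at most $(D+2)e^{-\sigma D/4}$ in norm. Summing over the rules,
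$$\Big\|f-\sum_{|A|\le D}\theta_Ax_A\Big\|\le s(D+2)e^{-\sigma D/4}.$$

It remains to bound $\sum_{|A|\le D,\,A\notin\mathcal F}|\theta_A|$. At most $16^Ds$ sets are contained in the variable set of a rule of length at most $4D$. Those outside $\mathcal F$ are not heavy, so together they contribute at most $16^Ds^2\gamma$.

All other sets receive contributions only from rules of length $L>4D$. For such a rule, the coefficients of degree at most $D$ have total absolute value $\Pr(\mathrm{Bin}(L,1/2)\le D)$. By Hoeffding's inequality, this is at most $e^{-L/8}\le e^{-\sigma D/4}$. Adding the three bounds proves the lemma. ∎

### Proof of Lemma 4

Let $S$ be the set of features relevant to $g$. The coefficients of $g$ have total absolute value at most $s=2^D\omega$. Run Algorithm 1 with this $s$, with $\gamma=\sigma^{6D}$, with failure probability $\delta/2$, and with the second choice in (1). Assume it succeeds, and call its output $\mathcal F$.

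Put $Q=2^D(DM+2)$, $\lambda_0=\sigma^{2D}/Q$ and $\kappa=\lambda_0\gamma\omega/(2Q)$. Take one more session, of length
$$n'=\lceil2\kappa^{-2}\log(8Q^2/\delta)\rceil .$$
Let $\|\cdot\|_{n'}$ be the empirical root mean square on this session, and put $\xi=2^{D+1}\gamma s$. The procedure is:

1. Compute the least squares fit $\tilde g$ on the monomials in $\mathcal F$.
2. Set $J=\{j:\|\partial_j\tilde g\|_{n'}>\xi/\sigma\}$.
3. Output the least squares fit $\bar g$ among all functions of the features in $J$. If $|J|>D$, output zero.

For the analysis, let $V$ be spanned by the monomials indexed by subsets of $S$ and subsets of members of $\mathcal F$. It has dimension at most $Q$ and is closed under each $\partial_j$.

Condition on the means in the last session. By Lemma 1(b), the population Gram matrix of these monomials, averaged over the rounds, is at least $\lambda_0I$. The Hoeffding and Azuma inequalities show that two bounds hold together with probability at least $1-\delta/2$. Every empirical Gram entry is within $\kappa$ of its mean, and every monomial has empirical correlation at most $\kappa$ in absolute value with the noise.

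On this event, since $Q\kappa\le\lambda_0/2$, empirical squared norms on $V$ lie between $1/2$ and $3/2$ times their population values. Lemma 1(c) and (d) give
$$\|\partial_jp\|_{n'}\le\sigma^{-1}\|p\|_{n'}\quad(p\in V),\qquad\|p\|_\infty\le\sigma^{-D}\|p\|_{n'}\quad(p\text{ depending only on }S). \tag{7}$$

The empirical projection of the noise onto $V$ has norm at most $\kappa\sqrt{2Q/\lambda_0}\le\gamma s$. Thus, simultaneously for all subspaces $U\subseteq V$, the least squares fit $g_U$ satisfies
$$\|g_U-g\|_{n'}\le\min_{p\in U}\|p-g\|_\infty+\gamma s. \tag{8}$$

At most $2^D$ nonzero coefficients of $g$ lie outside $\mathcal F$, and each has magnitude below $\gamma s$. So (8) gives $\|\tilde g-g\|_{n'}\le\xi$. By (7), $\|\partial_j\tilde g-\partial_jg\|_{n'}\le\xi/\sigma$ for all $j$. It follows that $J\subseteq S$, and that
$$\|\partial_jg\|_\infty\le2\sigma^{-D-1}\xi\qquad(j\in S\setminus J).$$

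Setting the features in $S\setminus J$ to $+1$ therefore changes $g$ by at most $4D\sigma^{-D-1}\xi$. Applying (8) and then (7) to the second fit gives
$$\|\bar g-g\|_\infty\le5D\sigma^{-2D-1}\xi=10D\,4^D\sigma^{4D-1}\omega\le\omega/2 .$$

Finally, let $L=\log(\log(d)/\delta)$. Then $q,M,Q\le\sigma^{-O(D)}L$ and $1+1/s\le2/\omega$. The search takes at most $\sigma^{-O(D)}L^3\omega^{-2}\log d$ rounds. The last session takes between $\omega^{-2}$ and $\sigma^{-O(D)}L^5\omega^{-2}$ rounds. Both final regressions have at most $Q\le n'$ variables. ∎

### Proof of Theorem 2

Put $\alpha=\varepsilon/(9ms)$. Let $D$ be the least positive integer with $s(D+3)e^{-\sigma D/4}\le\alpha/2$, and set $\gamma=\alpha/(2\cdot16^Ds^2)$ and $\delta=\alpha$. Pull arm 1 while running Algorithm 1 with the first choice in (1). The parameters satisfy
$$D=O(\sigma^{-1}\log\Lambda),\qquad1/\tau\le\Lambda^{O(1/\sigma^2)},\qquad q=O(\sigma^{-1}\log\Lambda+\log\log d).$$
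This gives the claimed number of sessions. It also shows that $T_e$ and $Q=|\mathcal F|$ are at most $\Lambda^{O(1/\sigma^2)}\log^2d$. The remaining rounds form one session.

Let $\phi(x)=(x_A)_{A\in\mathcal F}$, $\lambda=\alpha^2/Q$, and initially $v=0$. In each remaining round, with probability $1-\alpha$, pull an arm maximizing $\langle v,\phi(x_i^t)\rangle$. Otherwise pull a uniformly random arm, with context $x$ and reward $y$, and update
$$v\leftarrow v+\lambda\big(y-\langle v,\phi(x)\rangle\big)\phi(x).$$
We use the standard potential argument for this update (Cesa-Bianchi et al., 1996).

Condition on a successful search. Let $v^*=(\theta_A)_{A\in\mathcal F}$, $E=f-f_{\mathcal F}$ and $\Delta_t=f-\langle v,\phi\rangle$, where $v$ is the vector held at the start of round $t$. By Lemma 3, $\mathbb E\,E(x_i^t)^2\le\alpha^2$ for each remaining round and each arm.

We have $\langle v-v^*,\phi\rangle=E-\Delta_t$ and $\|\phi\|_2^2=Q$. Averaged over the noise, an update at $x$ changes $\|v-v^*\|_2^2$ by at most
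$$2\lambda(E-\Delta_t)\Delta_t+\lambda\alpha^2(\Delta_t^2+1)\le\lambda\big(E^2+\alpha^2-\Delta_t^2/2\big),$$
with all functions evaluated at $x$. Here we used $2E\Delta_t\le E^2+\Delta_t^2$ and $\alpha^2\le1/2$.

Each arm is used for an update with probability $\alpha/m$, independently of the contexts. Summing over the rounds and using $\|v^*\|_2\le s$ gives
$$\sum_{t>T_e}\sum_i\mathbb E\,\Delta_t(x_i^t)^2\le4m\alpha^2T+2ms^2Q/\alpha^3 .$$

A greedy round has regret at most $2\max_i|\Delta_t(x_i^t)|\le\alpha+\alpha^{-1}\sum_i\Delta_t(x_i^t)^2$. Every round has regret at most $2s$. We add the search rounds, the random pulls, and the event of probability at most $\alpha$ that the search fails. This yields
$$\mathbb E\,\mathcal R(T)\le(1+4m+4s)\alpha T+2sT_e+2ms^2(DM+1)/\alpha^4 .$$
The first term is at most $\varepsilon T$, and the others are at most $\Lambda^{O(1/\sigma^2)}\log^2d$.

A regression in the search is computed only after a session of length $2n\ge M$ has ended. The second phase starts only if $T>T_e\ge Q$. Hence the running time is polynomial in $d$, $m$ and $T$. ∎

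### Proof of Corollary 1

During the $b$-th session of the search, pull arm $b$ and ignore the contexts of all other arms. The candidates in that session depend only on data from arms $1,\dots,b-1$. They are therefore independent of $(\rho_b,u_b)$, as are the adversary's choices. Lemma 2 and Theorem 1 apply, with conditioning on the data used so far.

The second phase uses only that each new context is $\sigma$-bounded given the past and the hidden parameters. This remains true. ∎

### Proof of Theorem 3

Let $S$ be the set of features relevant to $f$. The algorithm works in epochs $e=0,1,\dots$ and maintains an estimate $f_e$, starting from $f_0=0$. Throughout epoch $e$ it pulls an arm maximizing $f_e(x_i^t)$, breaking ties toward the smallest index. We prove by induction that
$$f_e\text{ depends only on }S,\qquad\|f-f_e\|_\infty\le2^{-e}. \tag{9}$$

Greedy selection biases the observed data. We handle this by making the selection part of the function to be learned. Concatenate the $m$ contexts into $\mathbf x^t\in\{\pm1\}^{dm}$, and use the response
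$$Y^t=\mathbf 1\{a_t=1\}\big(f(x_1^t)+\eta^t-f_e(x_1^t)\big).$$
The learner can compute $Y^t$ in every round. Its conditional mean is $g(\mathbf x^t)$, where
$$g(x_1,\dots,x_m)=\mathbf 1\{f_e(x_1)\ge f_e(x_i)\text{ for all }i\}\,(f-f_e)(x_1).$$

The biases are independent across arms and features. So $(\mathbf x^t,Y^t)$ is a stream in dimension $dm$, and its noise $\mathbf 1\{a_t=1\}\eta^t$ satisfies our assumption. Under (9), $g$ depends only on the at most $km$ coordinates in $[m]\times S$, and $\|g\|_\infty\le2^{-e}$.

Epoch $e$ consists of one run of Lemma 4 with $D=km$, $\omega=2^{-e}$ and failure probability $\delta/(1+\log_4T)$. At its end, set
$$f_{e+1}(x)=f_e(x)+\bar g(x,\dots,x).$$
Since $g(x,\dots,x)=(f-f_e)(x)$, Lemma 4 gives (9) for $e+1$.

Epoch $e$ lasts at least $4^e$ rounds, so at most $1+\log_4T$ epochs are completed. Thus (9) holds throughout with probability at least $1-\delta$.

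The length of epoch $e$ is at most $4^eP$, where
$$P=\sigma^{-O(km)}\log d\,\log^5\!\big(\log(dT)/\delta\big).$$
By (9), each of its rounds has regret at most $2^{1-e}$. Therefore
$$\mathcal R(T)\le\sum_{e\ge0}2^{1-e}\min\{4^eP,\,T\}\le8\sqrt{PT}.$$

All session lengths are determined in advance. Each epoch has $q\,km\lceil\log_2(dm)\rceil+1$ sessions, and the running time follows from Lemma 4. ∎
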